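# Instance-Optimal Estimation with Interruptible LLM Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM judge is paid for token by token. The length of its reasoning is random, is correlated with its verdict, and can be cut short. We determine how many tokens are needed to estimate its mean score. Let $V(u)$ be the least mean squared error with which the verdict can be guessed after reading $u$ tokens on average, and let $c(\varepsilon)$ be the mean length truncated at its $(1-\varepsilon)$-quantile. For every judge, the optimal budget for accuracy $\varepsilon$ and confidence $1-\delta$ is

$$\frac{\log(1/\delta)}{\varepsilon^2}\left(\int_0^{c(\varepsilon)}\sqrt{\frac{V(u)+\varepsilon}{u}}\,du\right)^2,$$

up to absolute constant factors in the budget and in $\varepsilon$. The result is non-asymptotic and needs no moment assumption. The lower bound covers all adaptive algorithms, including those tailored to the judge. When only lengths and scores are observed, one algorithm attains this budget on every judge without prior knowledge. When the reasoning can be read, no such algorithm exists, and we find the price of learning when to stop, up to logarithmic factors in $1/\varepsilon$. Finally, a pair of unbiased judges can beat every single judge by an unbounded factor, and on a fixed rating scale two judges always suffice.

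## 1 Introduction

LLM judges are a standard tool for scoring model outputs. Their verdicts are noisy, so scores are estimated by repeated sampling, which is expensive. Saha et al. (2026) and Lee et al. (2026) studied how to spend a budget on this task. Lee et al. assume that a call to judge $j$ has a known cost $c_j$ and an unknown variance $\sigma_j^2$. They show that the difficulty of a query is asymptotically $\min_j c_j\sigma_j^2$, so one judge per query is enough.

A reasoning judge has no fixed cost. Its bill grows as it writes, and long deliberations may end in different verdicts from short ones. Lee et al. leave open whether instance optimality can be retained with such costs. The learner now also decides when to interrupt a call. Discarding long calls biases the estimate, while finishing them all can consume the budget. We ask:

> *How many tokens does it take to learn a judge's mean score, and can this number be attained without knowing anything about the judge?*

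**Contributions.**

*(a) The cost of a judge.* We characterize the optimal budget of every instance by the integral above (**Sections 3 and 5**). It reduces to cost times variance, plus a lower-order term, when costs are deterministic. In general it can be smaller than mean cost times variance by an unbounded factor.

*(b) The price of ignorance.* If the reasoning is hidden, our algorithm Est-Ladder is optimal up to constants on every single judge. If it is visible, competing with $N$ early-exit rules adds a term of order roughly $\sqrt{\log N}\,c(\varepsilon)/\varepsilon$, and the square root is necessary (**Sections 4 and 5**).

*(c) Two judges.* With several judges, it is optimal to bound the score from below with one judge and from above with a possibly different one (**Section 6**).

**Related Work.** For unit costs, Dagum et al. (2000) gave an instance-optimal Monte Carlo algorithm. The form of the term $V+\varepsilon$ and the pilot of size $1/\varepsilon$ come from their work. Glynn and Whitt (1992) justified cost times variance as the asymptotic measure of efficiency for complete runs.

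Our basic estimator is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Rhee and Glynn (2015) optimize randomized truncation within a family of unbiased estimators, and Creutzig et al. (2009) prove worst-case lower bounds for multilevel quadrature. Robins et al. (1994) develop the asymptotic efficiency theory of partially observed samples. Zrnic and Candès (2024) and Angelopoulos et al. (2025) optimize labeling probabilities given a cheap predictor. To our knowledge, no earlier work gives matching finite-sample bounds for interruptible runs on every instance and against all algorithms.

Theorem 4.1 also contrasts with restart strategies for Las Vegas search, where ignorance of the running-time law costs a logarithmic factor (Luby et al., 1993). Section 6 uses worst-case imputation in the manner of Manski (1990).

## 2 Problem Setting

Fix a countable set of ordinary tokens and a countable set of scores in $[0,1]$ that contains $0$ and $1$. A *run* is a sequence $X_1,\dots,X_T$ whose last entry is a score $Y$ and whose other entries are ordinary tokens. A *judge* is any law $P$ of a run with $T<\infty$ almost surely. The target is $s=\mathbb EY$. An instance consists of $J$ judges with the same $s$, and $J=1$ unless stated otherwise.

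At each step the learner pays one unit. It receives either the next token of an unfinished run or the first token of a new independent run. Runs may be paused, resumed or abandoned, but not duplicated. In the *silent* model there is only one ordinary token, so an unfinished run reveals only its age.

**Definition 2.1.** An algorithm is **$(\varepsilon,\delta)$-sound** if, on every instance, it outputs an $\hat s$ with $|\hat s-s|>\varepsilon$ with probability at most $\delta$. It may abstain. It is **$B$-efficient** at an instance if, with probability at least $1-\delta$, it outputs an $\varepsilon$-accurate estimate after spending at most $B$. We write $B^*(\varepsilon,\delta)$ for the least $B$ such that some sound algorithm is $B$-efficient at the given instance.

Throughout, $0<\varepsilon\le1/100$ and $0<\delta\le1/16$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

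**Discussion.** The algorithm defining $B^*$ may be designed with full knowledge of the instance. Only soundness prevents it from simply printing $s$. A hard budget is respected by abstaining when the budget runs out.

Different integer prices and prompt charges are modeled by inserting blank tokens. A cascade of cheap, biased judges followed by a trusted one is also a run in this sense.

## 3 Oracle Allocation for Multilevel Estimation

An *exit rule* $(\tau,G)$ is a nonrandomized stopping time $0\le\tau\le T$ together with a guess $G\in[0,1]$ determined by the first $\tau$ tokens. Define

$$V(u)=\inf\{\mathbb E(Y-G)^2:\ \mathbb E\tau\le u\}.$$

For $u<1$ only $\tau=0$ is allowed, so $V(u)=\operatorname{Var}Y$. Put

$$F(t)=\mathbb P(T>t),\quad h(t)=\mathbb E(T\wedge t),\quad t_\varepsilon=\min\{t\ge1:F(t)\le\varepsilon\},\quad c(\varepsilon)=h(t_\varepsilon).$$

The *complexity* of the judge is

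$$\mathcal C(\varepsilon)=\frac{\Phi(c(\varepsilon),\varepsilon)^2}{\varepsilon^2},\qquad \Phi(c,\eta)=\int_0^c\sqrt{\frac{V(u)+\eta}{u}}\,du .$$

A *ladder* is a list of exit rules $(\tau_\ell,G_\ell)_{\ell=0}^L$ with $\tau_0=0$. One sample of $D_\ell=G_\ell-G_{\ell-1}$ takes one run of $\tau_\ell\vee\tau_{\ell-1}$ tokens. We assign it the nominal cost $2^\ell$.

> **Algorithm 1: Ladder**
>
> *Phase I.* For $\ell=1,\dots,L$, draw $\lceil1/\varepsilon\rceil$ samples of $D_\ell$. Let $w_\ell$ be their mean square plus $\varepsilon$. Set
> $$S=\sum_\ell\sqrt{2^\ell w_\ell},\qquad m_\ell=\Big\lceil 600\,\varepsilon^{-2}S\sqrt{w_\ell/2^\ell}\Big\rceil,\qquad q=\sum_\ell 2^\ell m_\ell .$$
>
> *Phase II.* Draw $m_\ell$ fresh samples of each $D_\ell$. Return $G_0$ plus the sum of the sample means.

**Proposition 3.1.** *For every judge and ladder, the output has mean $\mathbb EG_L$ and variance at most $\varepsilon^2/100$. Moreover, for any $[0,1]$-valued function $Y'$ of the run,*

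$$\mathbb Eq\lesssim\varepsilon^{-2}\Big(\sum_{\ell=0}^L\sqrt{2^\ell\big(\mathbb E(Y'-G_\ell)^2+\varepsilon\big)}\Big)^2 .$$

Accuracy therefore holds even when the nominal costs and the guesses are wrong. Choosing a near-optimal rule at each dyadic cost gives the oracle bound. Both results are proved in Appendix A.

**Theorem 3.2 (Oracle budget).** *For every judge, $B^*(3\varepsilon,\delta)\lesssim\mathcal C(\varepsilon)\log(1/\delta)$.*

A silent judge with deterministic cost $c$ and variance $\sigma^2$ has $\mathcal C(\varepsilon)=4c(\sigma^2+\varepsilon)/\varepsilon^2$. Every judge satisfies

$$\mathcal C(\varepsilon)\le 8\,(\mathbb E\sqrt T)^2/\varepsilon^2, \tag{1}$$

so the usual rate can survive an infinite mean cost. For example, if $F(t)\asymp t^{-2/3}$, then $\mathcal C(\varepsilon)\lesssim\varepsilon^{-2}$. Averaging $\varepsilon^{-2}$ runs under the single token limit $t_\varepsilon$ would cost order $\varepsilon^{-5/2}$.

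## 4 Est-Ladder: An Adaptive Algorithm and its Budget

We now build the ladder from data. In the silent model every stopping time is a cap $T\wedge t$, and a small pilot finds good caps at all scales. The parameter $\kappa$ below equals $\infty$ except in Section 6.

> **Algorithm 2: Probe($\kappa$)**, for $\kappa\in[1,\infty]$
>
> 1. Extend $m=\lceil1000/\varepsilon\rceil$ runs in lockstep. Let $\hat F(t)$ be the fraction unfinished after $t$ tokens, and let $\hat h(t)=\sum_{r=0}^{t-1}\hat F(r)$. Stop at the first $\hat t\ge1$ with $\hat F(\hat t)\le2\varepsilon$ or $\hat h(\hat t)\ge\kappa$. Put $Y'=Y\mathbf 1\{T\le\hat t\}$.
> 2. Let $L\ge1$ be minimal with $2^L\ge\hat h(\hat t)$. Set $r_0=0$ and $r_\ell=\max\{t\le\hat t:\hat h(t)\le2^\ell\}$ for $1\le\ell\le L$.
> 3. Draw $m$ fresh runs capped at $\hat t$. Let $g_\ell$ be the mean of $Y'$ over those with $T>r_\ell$, or $0$ if there are none. Rule $\ell$ stops at $T\wedge r_\ell$. It guesses $Y$ if the run has finished and $g_\ell$ otherwise. Thus $G_L=Y'$.
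> 4. Perform Phase I of Ladder and announce the *quote* $200q$.
> 5. Perform Phase II, returning $0$ if its cost would exceed the quote.

We call steps 1–4 the *preparation*. **Est-Ladder** creates an even number $\nu\asymp\log(J/\delta)$ of copies of Probe($\infty$) for each judge and advances all preparations in round robin. It stops preparing when all preparations have ended, or when some judge has $\nu/2$ prepared copies whose total quote is at most the amount spent so far. Among all sets of $\nu/2$ prepared copies of a single judge, it completes one with the least total quote and returns the median output.

**Theorem 4.1 (Budget of Est-Ladder).** *In the silent model, Est-Ladder is $(5\varepsilon,\delta)$-sound. It is $B$-efficient at every instance, with*

$$B\lesssim\min_{j}\Big\{\mathcal C_j(\varepsilon)+\frac{J\,c_j(\varepsilon)}{\varepsilon}\Big\}\log\frac J\delta .$$

*In particular, $B\lesssim\mathcal C(\varepsilon)\log(1/\delta)$ when $J=1$.*

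*Proof sketch.* The ratio $\hat F/F$ is a martingale, so one maximal inequality controls the costs of all caps. Errors in the guesses and variances are handled in expectation, which avoids a union bound over levels. See Appendix B.

When tokens are readable, suppose we have a dictionary $\mathcal G$ of $N$ exit rules, at least one of which has $\tau=0$. Define $V_{\mathcal G}$, $\Phi_{\mathcal G}$ and $\mathcal C_{\mathcal G}$ by restricting the infimum in $V$ to $\mathcal G$.

**Theorem 4.2 (Learning when to stop).** *Let $d=\log(N\log(1/\varepsilon))$. There is a $(5\varepsilon,\delta)$-sound algorithm that is $B$-efficient at every judge, with*

$$B\lesssim\Big(\mathcal C_{\mathcal G}(\varepsilon)+\sqrt d\,\frac{c(\varepsilon)}{\varepsilon}\Big)\log\frac1\delta .$$

*Proof sketch.* A pilot of $m$ runs costs about $m\,c(\varepsilon)$. It leaves an excess prediction error of order $d/m$, which later costs $c(\varepsilon)d/(m\varepsilon^2)$. These balance at $m=\sqrt d/\varepsilon$. See Appendix B.

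## 5 Instance-Wise Lower Bounds

### 5.1 A matching bound for every judge

**Theorem 5.1.** *For every judge, $B^*(\varepsilon,\delta)\gtrsim\mathcal C(24\varepsilon)\log(1/\delta)$.*

*Proof sketch.* Any algorithm induces a sampling intensity on prefixes that decreases along each run. We tilt the judge by the martingale of its conditional mean score, weighted inversely to this intensity. Monotonicity keeps the tilt bounded, however long the run. A second alternative changes scores where the intensity is small. The two constraints together give the integral. See Appendix C.

Theorems 3.2 and 5.1 give the characterization in the abstract:

$$\mathcal C(24\varepsilon)\log\tfrac1\delta\ \lesssim\ B^*(\varepsilon,\delta)\ \lesssim\ \mathcal C(\varepsilon/3)\log\tfrac1\delta .$$

The function $c(\cdot)$ can jump, so the constants inside $\mathcal C$ can matter. The two sides differ by a factor of order at most $c(\varepsilon/3)/c(24\varepsilon)$.

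### 5.2 Reading has a price

**Theorem 5.2.** *There is an absolute constant $r_*$ such that the following holds for every integer $r\in[r_*,\varepsilon^{-2}/r_*]$. There are a family of judges and a dictionary with $\log N\lesssim r\log(1/\varepsilon)$ such that:*

1. *every judge in the family has the same $c(\varepsilon)$ and satisfies $\mathcal C_{\mathcal G}(\varepsilon/3)\lesssim c(\varepsilon)/\varepsilon$;*
2. *any algorithm that, on each of these judges, gives an $\varepsilon$-accurate answer within budget $B$ with probability at least $1/2$ has $B\gtrsim\sqrt r\,c(\varepsilon)/\varepsilon$.*

At constant confidence, the extra term of Theorem 4.2 is therefore tight up to a factor $\sqrt{\log(1/\varepsilon)}$. Taking $r\asymp\varepsilon^{-2}$ shows that every algorithm exceeds $B^*$ by a factor of order $1/\varepsilon$ on some readable judge. The proof is in Appendix D.

## 6 Beyond a Single Judge

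To bound $s$ from below, one may count unfinished runs as $0$. This loses little if those runs carry little score, even when they are numerous. Accordingly, define for judge $j$

$$c_j^-(\varepsilon)=\inf\{\mathbb E\tau:\ \mathbb E[Y;\tau<T]\le\varepsilon\},\qquad c_j^+(\varepsilon)=\inf\{\mathbb E\tau:\ \mathbb E[1-Y;\tau<T]\le\varepsilon\},$$

$$\mathcal C_j^\pm(\varepsilon)=\frac{\Phi_j(c_j^\pm(\varepsilon),\varepsilon)^2}{\varepsilon^2},\qquad \mathcal C_{\rm pair}(\varepsilon)=\min_j\mathcal C_j^-(\varepsilon)+\min_j\mathcal C_j^+(\varepsilon).$$

**Theorem 6.1 (Two judges suffice).** *For every instance, $B^*(3\varepsilon,\delta)\lesssim\mathcal C_{\rm pair}(\varepsilon)\log(1/\delta)$, and this bound is attained using at most two judges. If the scores lie in $\{0,1/R,\dots,1\}$, then*

$$B^*(\varepsilon,\delta)\gtrsim R^{-1}\,\mathcal C_{\rm pair}(6\varepsilon)\log(1/\delta).$$

**One judge does not suffice.** Let silent judge A output $1$ at its first token with probability $1/2$, and otherwise output $0$ at token $H$. Let judge A′ do the same with $0$ and $1$ exchanged. Then $\mathcal C_{\rm pair}(\varepsilon)\lesssim\varepsilon^{-2}$ for every $H$. By Theorem 5.1, either judge alone needs a budget of order at least $H/\varepsilon$.

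**Theorem 6.2 (Finding the pair).** *Consider the silent model.*

1. *There is a $(6\varepsilon,\delta)$-sound algorithm that is $B$-efficient at every instance, with $B\lesssim J\,\mathcal C_{\rm pair}(\varepsilon)\,\Lambda\log(J\Lambda/\delta)$, where $\Lambda=\log\mathcal C_{\rm pair}(\varepsilon)$.*
2. *The factor $J$ is necessary. For $J\ge2$ there is a family of binary instances with $\mathcal C_{\rm pair}(\varepsilon/3)\lesssim\varepsilon^{-2}$ such that any $(\varepsilon,\delta)$-sound algorithm that is $B$-efficient at all of them has $B\gtrsim J\varepsilon^{-2}\log(1/\delta)$.*

In the asymptotic regime of Lee et al., the factors $J$ and $R$ both disappear. Suppose there are $K$ queries, each with its own $J$ judges, and accuracy is measured in $\ell_\infty$.

**Corollary 6.3.** *Suppose the judges are silent, $s_k\in(0,1)$ and $\mathbb E\sqrt{T_{k,j}}<\infty$ for all $k,j$. Put*

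$$\Gamma_{k,j}=\int_0^\infty\sqrt{V_{k,j}(u)/u}\,du,\qquad \mathcal A=\sum_k\min_j\Gamma_{k,j}^2 .$$

*As $\varepsilon\to0$, we have $B^*(\varepsilon,\delta)\gtrsim(\mathcal A-o(1))\varepsilon^{-2}\log(1/\delta)$. Applying Est-Ladder to each query achieves accuracy $\varepsilon$ with budget $\lesssim(\mathcal A+o(1))\varepsilon^{-2}\log(KJ/\delta)$.*

For deterministic costs, $\Gamma_{k,j}^2=4c_j\sigma_{k,j}^2$, so $\mathcal A$ is four times the allocation objective $\mathcal A_\infty^*$ of Lee et al.

## 7 Conclusion and Future Work

The cost of an interruptible judge is determined by how quickly its verdict becomes predictable and by how much it costs to finish almost all of its runs. This cost is attainable without prior knowledge when the reasoning is hidden, but not in general when it is visible.

Several questions remain. We have not settled the dependence on $R$ in Theorem 6.1 or the logarithm in Theorem 6.2. We treat several queries only in $\ell_\infty$. Our lower bounds also do not cover learners that fork a run from a cached prefix.

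## A Proofs of the Oracle Upper Bounds

Since $V$ is nonincreasing, for $a\ge1$ we have

$$\Phi(ac,\eta)\vee\Phi(c,a\eta)\le\sqrt a\,\Phi(c,\eta),\qquad 2\sqrt{c\eta}\le\Phi(c,\eta)\le\Phi(c,0)+2\sqrt{c\eta}. \tag{2}$$

Integrating over the intervals $[2^{\ell-2},2^{\ell-1}]$ gives

$$\sum_{\ell=0}^L\sqrt{2^\ell\big(V(2^{\ell-1})+\eta\big)}\le3\,\Phi(2^{L},\eta). \tag{3}$$

The same inequalities hold for $V_{\mathcal G}$.

We also use the following *median principle*. Suppose each of $\nu$ independent copies fails with probability at most $1/10$. By Hoeffding's inequality, fewer than $\nu/4$ fail, except with probability $e^{-\nu/25}$. On this event, every set of at least $\nu/2$ copies has a successful majority, however the set is chosen.

### A.1 Proof of Proposition 3.1

Given Phase I, the output is unbiased for $G_0+\sum_\ell\mathbb ED_\ell=\mathbb EG_L$.

Let $a_\ell=\mathbb ED_\ell^2+\varepsilon=\mathbb Ew_\ell$. Since $|D_\ell|\le1$, we have $\operatorname{Var}w_\ell\le\varepsilon a_\ell$, so $\mathbb P(w_\ell<a_\ell/2)\le4\varepsilon/a_\ell$. As $w_\ell\ge\varepsilon$, it follows that $\mathbb E[a_\ell/w_\ell]\le2+4=6$. Set

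$$S_*=\sum_\ell\sqrt{2^\ell a_\ell},\qquad \Xi=\sum_\ell a_\ell\sqrt{2^\ell/w_\ell}.$$

Minkowski's inequality gives $\mathbb E\Xi^2\le6S_*^2$ and $\mathbb ES^2\le S_*^2$. Cauchy–Schwarz gives $S_*^2\le S\,\Xi$. The variance of the output is therefore at most

$$\mathbb E\sum_\ell\frac{a_\ell}{m_\ell}\le\frac{\varepsilon^2}{600}\,\mathbb E\frac{\Xi}{S}\le\frac{\varepsilon^2}{600}\,\frac{\mathbb E\Xi^2}{S_*^2}\le\frac{\varepsilon^2}{100}.$$

Finally, $S^2\ge2^L\varepsilon$ gives $q\le600S^2/\varepsilon^2+2^{L+1}\le602S^2/\varepsilon^2$. The bound on $\mathbb Eq$ follows from $D_\ell^2\le2(Y'-G_\ell)^2+2(Y'-G_{\ell-1})^2$. ∎

### A.2 Proof of Theorem 3.2 and the upper bound in Theorem 6.1

The cap $t_\varepsilon$ shows that $c^\pm(\varepsilon)\le c(\varepsilon)$, so it suffices to prove the bound in Theorem 6.1.

Take a judge minimizing $\mathcal C_j^-(\varepsilon)$ and write $c^-=c_j^-(\varepsilon)$. If $c^-=0$, then $s\le\varepsilon$, and we set $G^-=\hat s^-=0$.

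Otherwise $c^-\ge1$. Choose $\tau$ with $\mathbb E\tau\le2c^-$ and $\mathbb E[Y;\tau<T]\le\varepsilon$. Let $L$ be minimal with $2^L\ge2c^-$. The top rule of the ladder is $(\tau,G^-)$, where $G^-=Y\mathbf 1\{\tau=T\}$, so $\mathbb E(Y-G^-)^2\le\varepsilon$. For $\ell<L$, choose a rule with cost at most $2^{\ell-1}$ and error at most $V(2^{\ell-1})+\varepsilon$.

By Proposition 3.1, (2) and (3), both phases of Ladder have expected cost $\lesssim\mathcal C_j^-(\varepsilon)$ on the given instance. Run $\nu\asymp\log(1/\delta)$ copies, and cut each off at $100$ times its expected cost on that instance. Abstain if fewer than half finish. Otherwise let $\hat s^-$ be the median of the finished copies.

Construct $\hat s^+$ symmetrically from a judge minimizing $\mathcal C_j^+$, with top guess $G^+=Y\mathbf 1\{\tau=T\}+\mathbf 1\{\tau<T\}$. Output $(\hat s^-+\hat s^+)/2$ if $\hat s^+-\hat s^-\le4\varepsilon$, and abstain otherwise.

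On any instance, $\mathbb EG^-\le s\le\mathbb EG^+$. By Chebyshev's inequality and the median principle, except with probability $\delta/2$, each $\hat s^\pm$ that is produced lies within $\varepsilon$ of $\mathbb EG^\pm$. Any output is then $3\varepsilon$-accurate, which proves soundness.

On the given instance, both estimates are produced except with probability $\delta/2$. There $\mathbb EG^+-\mathbb EG^-\le2\varepsilon$, so accurate estimates pass the final check. ∎

### A.3 Proof of (1)

For $u\in[h(t),h(t+1))$ we have $V(u)\le F(t)$. Also $h(t)\ge tF(t)$ and $h(t+1)=h(t)+F(t)$. Hence

$$\int_{h(t)}^{h(t+1)}\sqrt{F(t)/u}\,du\le2F(t)\big(\sqrt{t+1}-\sqrt t\big).$$

Since $\varepsilon<F(t)$ for $t<t_\varepsilon$, summing gives $\Phi(c(\varepsilon),\varepsilon)\le2\sqrt2\,\mathbb E\sqrt T$. Summing over all $t$ also gives $\Phi(\infty,0)\le2\,\mathbb E\sqrt T$. ∎

## B Proofs for Unknown Judges

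**Lemma B.1.** *Run Probe($\kappa$) on a silent judge, and let $\bar c=\kappa\wedge c(\varepsilon)$.*

*(i) With probability at least $0.9$, the output is at most $s+\varepsilon$.*

*(ii) Suppose $\kappa\ge2c^-(\varepsilon)$. With probability at least $0.9$, the output lies in $[s-5\varepsilon,s+\varepsilon]$, the preparation costs $\lesssim\bar c/\varepsilon$, and the quote is $\lesssim\Phi(\bar c,\varepsilon)^2/\varepsilon^2$.*

*Proof.* Condition on steps 1–3. By Proposition 3.1, the uncut output is within $\varepsilon$ of $\mathbb EY'\le s$ with probability at least $0.99$. A cutoff returns $0$. This proves (i).

**The first pilot.** Extend $\hat F$ to all $t$ using the full lengths of the pilot runs. For $0\le t<t_\varepsilon$, the ratio $\hat F(t)/F(t)$ is a mean-one martingale with variance at most $1/(m\varepsilon)$. By the inequalities of Kolmogorov and Chebyshev, with probability at least $0.995$,

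$$\hat F(t_\varepsilon)\le2\varepsilon\qquad\text{and}\qquad \tfrac12\le\hat F(t)/F(t)\le\tfrac32\quad\text{for all }t<t_\varepsilon. \tag{4}$$

Fix a first pilot satisfying (4). Then $\hat t\le t_\varepsilon$, and $\hat h(t)/h(t)\in[1/2,3/2]$ for $1\le t\le\hat t$. Since also $\hat h(\hat t)\le\kappa+1$, we get $2^L\lesssim\bar c$ and $h(r_\ell)\le2\cdot2^\ell$.

**Bias.** If $\hat F(\hat t)\le2\varepsilon$, then $F(\hat t)\le4\varepsilon$. Otherwise $h(\hat t)\ge2\kappa/3>c^-(\varepsilon)$. All stopping times are caps, so in that case $\mathbb E[Y;T>\hat t]\le\varepsilon$. Either way,

$$\mathbb E(Y-Y')^2\le\mathbb E(Y-Y')\le4\varepsilon .$$

**Guesses.** If $r_\ell=\hat t$, then $G_\ell=Y'$. Suppose $r_\ell<\hat t$. Then $h(r_\ell+1)>2^{\ell-1}$, so every rule of cost at most $2^{\ell-1}$ has a constant guess on $\{T>r_\ell\}$. Writing $\bar g_\ell=\mathbb E[Y'\mid T>r_\ell]$, we obtain

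$$\mathbb E\big[(Y'-\bar g_\ell)^2;T>r_\ell\big]\le2V(2^{\ell-1})+8\varepsilon .$$

Using $g_\ell$ in place of $\bar g_\ell$ adds $F(r_\ell)(g_\ell-\bar g_\ell)^2$ to the error. With $Z\sim\mathrm{Bin}(m,F(r_\ell))$, the mean of this term is at most $F(r_\ell)\,\mathbb E[2/(Z+1)]\le2/m\le\varepsilon$.

**Cost.** Proposition 3.1, Minkowski's inequality over the randomness of step 3, (2) and (3) give $\mathbb Eq\lesssim\Phi(\bar c,\varepsilon)^2/\varepsilon^2$. The preparation has expected cost $\lesssim2^L/\varepsilon\lesssim\bar c/\varepsilon$. Given the preparation, Phase II has expected cost at most $2q$.

By Markov's inequality, each of these three bounds is exceeded by a factor $100$ with probability at most $0.01$. Adding the failure probabilities of (4) and of the estimate gives at most $0.045$. ∎

### B.1 Proof of Theorem 4.1

Define the output of every copy, whether or not it is completed. By Lemma B.1(ii) with $\kappa=\infty$ and the median principle, with probability at least $1-\delta$ fewer than a quarter of the copies of each judge violate the lemma's conclusion. On this event the returned median is $5\varepsilon$-accurate.

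Fix $j$. After spending of order $J\nu c_j(\varepsilon)/\varepsilon$, the round robin has prepared all good copies of judge $j$. Any $\nu/2$ of them have total quote $\lesssim\nu\,\mathcal C_j(\varepsilon)$. Preparation therefore stops after spending

$$\lesssim\nu\big(\mathcal C_j(\varepsilon)+Jc_j(\varepsilon)/\varepsilon\big).$$

The selected total quote is at most the amount spent, or, if all preparations have ended, at most that of $\nu/2$ good copies of judge $j$. Quotes are never exceeded, so the budget bound follows. For $J=1$, use $c(\varepsilon)/\varepsilon\le\mathcal C(\varepsilon)/4$ from (2). ∎

### B.2 Proof of Theorem 4.2

Use Probe($\infty$) with a different ladder. Step 1 ignores the tokens, and $L$ is unchanged. On (4) we have $F(\hat t)\le4\varepsilon$, $h(\hat t)\le2\cdot 2^L$ and $2^L\lesssim c(\varepsilon)$.

The top rule is $(T\wedge\hat t,Y')$. At levels with $2^\ell<\varepsilon2^L$, use $\tau=0$ and the guess $0$. These levels contribute $\lesssim\sqrt{\varepsilon2^L}$ to the sum in Proposition 3.1.

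Let $\eta=\varepsilon\sqrt d$. At each remaining level $\ell<L$, truncate every rule $(\tau,G)\in\mathcal G$ to

$$\tau'=\tau\wedge\hat t\wedge\lfloor2^\ell/\eta\rfloor,\qquad G'=G\,\mathbf 1\{\tau'=\tau\}.$$

If $\mathbb E\tau\le2^\ell$, Markov's inequality gives $\mathbb E(Y'-G')^2\le\mathbb E(Y-G)^2+\eta+4\varepsilon$.

Draw $m'=\lceil1000\sqrt d/\varepsilon\rceil$ fresh runs capped at $\hat t$. The variables $(Y'-G')^2$ and $\eta\tau'/2^\ell$ lie in $[0,1]$, and there are at most $2N\log_2(1/\varepsilon)\le3e^d$ of them. Consider one with mean $\mu$ and sample mean $\hat\mu$. By Chernoff's bounds, $\hat\mu+\eta$ and $\mu+\eta$ are within a factor $2$, except with probability $2e^{-m'\eta/8}$. Since $m'\eta\ge1000d$, this holds for all of them with probability at least $0.99$.

At level $\ell$, admit the rules whose sample mean of $\tau'$ is at most $3\cdot2^\ell$. At level $0$, admit only rules with $\tau=0$. Select the admitted rule with the least empirical error.

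On the event above, every rule with $\mathbb E\tau\le2^{\ell-1}$ is admitted. The selected rule therefore has error $\lesssim V_{\mathcal G}(2^{\ell-1})+\eta$, and its cost is at most $7\cdot2^\ell$. A sample of $D_\ell$ costs at most $11\cdot2^\ell$ in expectation, so we use the quote $1100q$.

As in Lemma B.1, with probability at least $0.9$ the copy is $5\varepsilon$-accurate and its preparation cost plus quote is

$$\lesssim m'c(\varepsilon)+\Phi_{\mathcal G}(c(\varepsilon),\eta)^2/\varepsilon^2\ \lesssim\ \mathcal C_{\mathcal G}(\varepsilon)+\sqrt d\,c(\varepsilon)/\varepsilon,$$

by (2). Amplify as in Section B.1. ∎

### B.3 Proof of Theorem 6.2(1)

At stage $i=1,2,\dots$, consider every judge, every $\kappa\in\{2,4,\dots,2^i\}$, and both scores $Y$ and $1-Y$. For each choice, take the median of $\nu_i\asymp\log(J(i+1)/\delta)$ copies of Probe($\kappa$). A copy that would exceed $2^i$ tokens returns $0$.

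Let $a$ and $a'$ be the largest medians seen so far for $Y$ and $1-Y$, with initial value $0$. Stop when $a+a'\ge1-10\varepsilon$, and return $(a+1-a')/2$.

By Lemma B.1(i) and a union bound, with probability at least $1-\delta/2$ we always have $a-\varepsilon\le s\le1-a'+\varepsilon$. Any output is then $6\varepsilon$-accurate.

Now take a judge minimizing $\mathcal C_j^-$. If $c_j^-(\varepsilon)=0$, then $a\ge s-\varepsilon$ from the start. Otherwise, let $2^i$ be a sufficiently large constant multiple of $\mathcal C_{\rm pair}(\varepsilon)$. Stage $i$ includes a $\kappa\in[2c_j^-(\varepsilon),4c_j^-(\varepsilon))$. By Lemma B.1(ii) and (2), the good copies for this choice are not cut off, so $a\ge s-5\varepsilon$ with probability at least $1-\delta/4$.

The same argument applies to $a'$, so the algorithm stops by this stage. Its total cost is $\lesssim Ji2^i\nu_i$, with $i\asymp\Lambda$. ∎

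## C Proofs of the Instance-Wise Lower Bounds

Fix a judge $P$. An *allocation* is a finite nonnegative function $n$ on unfinished prefixes that is nonincreasing along runs. Write $n_t=n(X_{<t})$ for $1\le t\le T$, and define

$$b(n)=\mathbb E\sum_{t\le T}n_t,\qquad I_n(Q)=\mathbb E\sum_{t\le T}n_t\,\mathrm{KL}\big(P(\cdot\mid X_{<t})\,\|\,Q(\cdot\mid X_{<t})\big).$$

Expectations are under $P$. We say that $n$ *excludes* $s'$ if $I_n(Q)\ge1$ for every judge $Q$ with mean $s'$.

**Lemma C.1.** *Suppose $n$ excludes $s-3\varepsilon$, and let $b=b(n)$.*

*(i) For every $c\ge0$, we have $\Phi(c,\varepsilon)^2/\varepsilon^2\lesssim b+c/\varepsilon$.*

*(ii) If the scores lie in $\{0,1/R,\dots,1\}$, then $c^-(6\varepsilon)\le7R\varepsilon b$.*

*(iii) If $n$ also excludes $s+3\varepsilon$, then $c(24\varepsilon)\le26\varepsilon b$ for arbitrary scores.*

*Proof.* **Step 1: a bounded tilt.** Let $M_t=\mathbb E[Y\mid X_1,\dots,X_{t\wedge T}]$, $\Delta_t=M_t-M_{t-1}$ and $\lambda_t=n_t+1/\varepsilon$. The weights $\lambda_t$ are predictable, so $U_t=\sum_{r\le t\wedge T}\Delta_r/\lambda_r$ is a martingale. For $1\le t\le T$, summation by parts gives

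$$U_t=\frac{M_t}{\lambda_t}-\Big[\frac{M_0}{\lambda_1}+\sum_{r=1}^{t-1}M_r\Big(\frac1{\lambda_{r+1}}-\frac1{\lambda_r}\Big)\Big].$$

Since $\lambda$ is nonincreasing and $M\in[0,1]$, both terms lie in $[0,1/\lambda_t]$. Hence $|U_t|\le\varepsilon$. By orthogonality of increments and bounded convergence,

$$W:=\mathbb E\sum_{t\le T}\frac{\Delta_t^2}{\lambda_t}=\mathbb E[U_TY].$$

We claim that $W\le18\varepsilon^2$. Suppose not, and put $\theta=3\varepsilon/W$, so that $\theta\varepsilon<1/6$. Then $dQ=(1-\theta U_T)\,dP$ defines a judge with mean $s-3\varepsilon$. Its one-step likelihood ratio is $1+\xi_t$, where

$$\xi_t=-\frac{\theta\Delta_t}{\lambda_t(1-\theta U_{t-1})}.$$

This variable has conditional mean zero, and $|\xi_t|\le1/5$. Using $-\log(1+\xi)\le-\xi+\xi^2$ and $n_t\le\lambda_t$, we get

$$I_n(Q)\le2\theta^2W=18\varepsilon^2/W<1.$$

This contradicts exclusion and proves the claim.

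**Step 2: the integral.** For $i\ge1$, let $\tau_i$ be the number of steps $t\le T$ with $n_t\ge2^i/\varepsilon$. It is a stopping time because $n_t$ is predictable and nonincreasing. Put

$$u_i=\mathbb E\tau_i,\qquad v_i=\mathbb E(Y-M_{\tau_i})^2=\mathbb E\sum_{t\le T}\Delta_t^2\,\mathbf 1\{\varepsilon n_t<2^i\}.$$

Summing geometric series, and using $\min(1,2/z)\le3/(1+z)$, gives

$$\sum_{i\ge1}2^iu_i\le2\varepsilon b,\qquad \sum_{i\ge1}2^{-i}v_i\le\frac{3W}{\varepsilon}\le54\varepsilon .$$

Set $u_0=c$. Since $u_i=0$ for large $i$, the intervals $[u_{i+1},u_i)$ with $i\ge0$ cover $(0,c)$. On the $i$th interval, $V(u)\le v_{i+1}$. Cauchy–Schwarz yields

$$\Phi(c,0)\le2\sum_{i\ge0}\sqrt{u_iv_{i+1}}\le2\sqrt{(c+2\varepsilon b)\cdot108\varepsilon}.$$

Together with (2), this proves (i).

**Step 3: rarely finished runs.** For $a>0$, let $\tau$ be the number of steps $t\le T$ with $n_t\ge a/\varepsilon$. Then $\mathbb E\tau\le\varepsilon b/a$. Let $A=\{\tau<T\}=\{n_T<a/\varepsilon\}$ and $\mu=\mathbb E[Y;A]$.

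Suppose $\mu\ge6\varepsilon$, and put $\rho=3\varepsilon/\mu\le1/2$. Define $Q$ by replacing the score of each run in $A$ by $0$ with probability $\rho$. Then $Q$ has mean $s-3\varepsilon$. It differs from $P$ only at prefixes with $n<a/\varepsilon$, where it multiplies the probability of each positive score by $1-\rho$ and gives the removed mass to the score $0$. As $-\log(1-\rho)\le2\rho$,

$$1\le I_n(Q)\le\frac a\varepsilon\cdot2\rho\,\mathbb P(A,Y>0)=\frac{6a\,\mathbb P(A,Y>0)}{\mu}. \tag{5}$$

For (ii), take $a=1/(7R)$. Since $\mathbb P(A,Y>0)\le R\mu$, (5) is impossible. Thus $\mu<6\varepsilon$, and $c^-(6\varepsilon)\le\mathbb E\tau\le7R\varepsilon b$.

For (iii), take $a=1/13$ and suppose $\mathbb P(A)\ge12\varepsilon$. Replacing $Y$ by $1-Y$ if necessary, we have $\mu\ge\mathbb P(A)/2\ge6\varepsilon$, and (5) is again impossible. Thus $\mathbb P(A)<12\varepsilon$. With $t=t_{24\varepsilon}$ we have $h(t)\ge tF(t-1)\ge24\varepsilon t$, so

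$$13\varepsilon b\ge\mathbb E\tau\ge h(t)-t\,\mathbb P(A)\ge h(t)/2=c(24\varepsilon)/2.\qquad∎$$

### C.1 Proof of Theorem 5.1

Take a sound algorithm that is $B$-efficient at $P$, and make it abstain once $B$ is exhausted. For an unfinished prefix $x$ with $P(x)>0$, let $N(x)$ count its purchases on runs whose current prefix is $x$. Set

$$n(x)=\frac{4}{\log(1/\delta)}\cdot\frac{\mathbb E_PN(x)}{P(x)},$$

and set $n=0$ on null prefixes.

The expected number of runs that reach a child $xy$ of $x$ is $\mathbb E_PN(x)\,P(y\mid x)$. Each is extended from $xy$ at most once. Hence $n(xy)\le n(x)$, so $n$ is an allocation. Also $b(n)\le4B/\log(1/\delta)$.

By the chain rule, the KL divergence between the transcripts under $P$ and $Q$ is

$$\sum_x\mathbb E_PN(x)\,\mathrm{KL}\big(P(\cdot\mid x)\,\|\,Q(\cdot\mid x)\big)=\tfrac14\log(1/\delta)\,I_n(Q).$$

By data processing, this is at least the binary divergence $\mathrm{kl}(\mathbb P_P(E),\mathbb P_Q(E))$ for every event $E$ (Garivier et al., 2019, Lemma 1).

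Let $E$ be the event that the output is within $\varepsilon$ of $s$. If $Q$ has mean $s\pm3\varepsilon$, then $\mathbb P_P(E)\ge1/2$ and $\mathbb P_Q(E)\le\delta$. Since $\mathrm{kl}(1/2,\delta)\ge\frac14\log(1/\delta)$, the allocation excludes both $s\pm3\varepsilon$. Lemma C.1(i) and (iii), with (2), now give $\mathcal C(24\varepsilon)\lesssim b(n)$. ∎

### C.2 Proof of the lower bound in Theorem 6.1

If $s\le6\varepsilon$, then $\mathcal C_j^-(6\varepsilon)=0$. Suppose $s>6\varepsilon$. Define an allocation $n_j$ for each judge as above, and put $b=\sum_jb(n_j)\le4B/\log(1/\delta)$.

Let $I_j$ be the infimum of $I_{n_j}(Q)$ over judges $Q$ with mean $s-3\varepsilon$. It is finite, since we may replace scores by $0$ with probability $3\varepsilon/s$. It vanishes if $b(n_j)=0$.

Any choice of one such alternative per judge is a valid instance, so the argument of Section C.1 gives $\sum_jI_j\ge1$. Hence some $j$ has $I_j\ge b(n_j)/b>0$. The allocation $n_j/I_j$ excludes $s-3\varepsilon$ for this judge and has cost at most $b$.

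Lemma C.1(i) and (ii) give $\mathcal C_j^-(6\varepsilon)\lesssim Rb$. Applying the same argument to $1-Y$ completes the proof. ∎

### C.3 Proof of Corollary 6.3

For query $k$, apply Section C.2 while changing only that query. Let $b_k$ be $4/\log(1/\delta)$ times the expected spending on it. Lemma C.1(i) needs no assumption on the scores, and with $c=\varepsilon^{-1/2}$ it gives

$$\min_j\Phi_{k,j}(\varepsilon^{-1/2},0)^2\lesssim\varepsilon^2b_k+\sqrt\varepsilon .$$

The left side tends to $\min_j\Gamma_{k,j}^2$, which is finite by Section A.3. Summing over $k$ proves the lower bound.

For the upper bound, Markov's inequality gives $F(t)\le\mathbb E\sqrt T/\sqrt{t+1}$. Since $\sum_tF(t)/\sqrt{t+1}\le2\,\mathbb E\sqrt T$, we have $\sum_tF(t)^2<\infty$. By dominated convergence,

$$\varepsilon\,c(\varepsilon)\le\sum_tF(t)\min(\varepsilon,F(t))\to0 .$$

Thus (2) gives $\mathcal C_{k,j}(\varepsilon)+Jc_{k,j}(\varepsilon)/\varepsilon\le(\Gamma_{k,j}^2+o(1))/\varepsilon^2$. Apply Theorem 4.1 to each query with parameters $\varepsilon/5$ and $\delta/K$. ∎

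## D Proofs of the Lower Bounds for Unknown Judges

### D.1 Proof of Theorem 5.2

Let $H=\lceil1/\varepsilon\rceil$ and $m=\lfloor a\sqrt r/\varepsilon\rfloor$, where $a$ is a small absolute constant. For $f:\{1,\dots,m\}\to\{0,1\}$, judge $P_f$ emits a uniform label $i$, then blanks, and then the score $f(i)$ at token $H$.

The family consists of the $P_f$ for which $f$ has at most $4r$ ones. For each such $f$, the dictionary contains the rule that reads the label and guesses $f(i)$. It also contains one constant rule. Then $N\le(m+1)^{4r}+1$, so $\log N\lesssim r\log(1/\varepsilon)$.

Every judge in the family has $c(\cdot)=H$ and $V_{\mathcal G}(u)=0$ for $u\ge1$. Hence $\mathcal C_{\mathcal G}(\varepsilon/3)\lesssim(1+\varepsilon H)/\varepsilon^2\lesssim H/\varepsilon$.

Now draw the values $f(i)$ independently from $\mathrm{Bernoulli}(r/m)$. Taking $r_*$ large ensures $r/m\le1/2$. By Markov's inequality, $P_f$ belongs to the family with probability at least $3/4$. The algorithm therefore succeeds with probability at least $3/8$.

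If $B\le mH/2$, it finishes at most $m/2$ runs. Given the transcript, at least $m/2$ values of $f$ remain independent Bernoulli variables. Their sum is binomial with variance at least $r/4$, so each of its atoms has mass $\lesssim r^{-1/2}$.

An $\varepsilon$-accurate answer is compatible with at most $2\varepsilon m+1$ values of this sum. The success probability is therefore $\lesssim a+r^{-1/2}$, which is below $3/8$ for small $a$ and large $r_*$. Hence $B>mH/2\asymp\sqrt r\,H/\varepsilon$. ∎

### D.2 Proof of Theorem 6.2(2)

Take $H>J\varepsilon^{-2}\log(1/\delta)$. We may assume $B<H$, since otherwise the claim holds.

For $i=2,\dots,J$, define instance $P^{(i)}$ as follows. Judge $1$ is A′ and judge $i$ is A, as in Section 6. Every other judge outputs $1$ immediately with probability $1/2-3\varepsilon$. Otherwise it finishes at token $H$, with scores chosen to make its mean $1/2$. Each of these instances has $\mathcal C_{\rm pair}(\varepsilon/3)\lesssim\varepsilon^{-2}$.

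In the reference instance $P^{(0)}$, all of judges $2,\dots,J$ output $1$ immediately with probability $1/2-3\varepsilon$. Judge $1$ still outputs $0$ immediately with probability $1/2$. The scores at token $H$ are chosen so that every mean is $1/2-3\varepsilon$.

Make the algorithm abstain once $B$ is exhausted. It then never sees a score at token $H$. If $N_i$ counts its runs of judge $i$, the KL divergence of the transcript under $P^{(0)}$ relative to $P^{(i)}$ is at most $36\varepsilon^2\,\mathbb E_0N_i$.

An output within $\varepsilon$ of $1/2$ has probability at most $\delta$ under $P^{(0)}$ and at least $1-\delta$ under $P^{(i)}$. Data processing gives $\mathbb E_0N_i\gtrsim\varepsilon^{-2}\log(1/\delta)$. Summing over $i$ and using $\sum_iN_i\le B$ completes the proof. ∎
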